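# DENSE FAILURE OF THE REGULAR NORMAL CONE FORMULA FOR A GEOMETRICALLY DERIVABLE SET

Claude

*Autonomous unpublished manuscript*

Abstract. For each $m\ge4$ we construct one Lipschitz epigraph $B\subset R^m$, geometrically derivable at all its points, with the following property. For every $C^1$ mapping $F$ of constant rank between $3$ and $m-1$, the exact formula for the regular normal cone to $F^{-1}(B)$ fails on a dense subset of the boundary points that satisfy the constraint qualification. This range of ranks is sharp. For generic minimization problems in which $F$ is an immersion of such a rank, the points without a regular multiplier are dense among the qualified stationary points with nonzero objective gradient.

2020 *Mathematics Subject Classification.* 49J52, 49J53, 90C31, 90C46, 26B05.

*Key words and phrases.* mathematical programming, geometrical derivability, regular normal cones, generic optimality conditions, transversality.

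**1 Introduction** A multiplier rule for a constrained problem comes from a formula for the normal vectors to its feasible set. Consider the problem of minimizing $f(x)$ over $\mathcal D=\{x:F(x)\in B\}$, where $B\subset R^m$ is closed and $f$, $F$ are of class $C^1$ on an open subset of $R^n$. At a local minimum $x$, the vector $-\nabla f(x)$ lies in the regular normal cone $\widehat N_{\mathcal D}(x)$. Hence a multiplier can be found in $\widehat N_B(F(x))$ whenever

$$\widehat N_{\mathcal D}(x)=\nabla F(x)^*\widehat N_B(F(x)).\tag{1}$$

We call $x\in\mathcal D$ *qualified* if

$$\nabla F(x)R^n-\widehat T_B(F(x))=R^m,\tag{2}$$

where $\widehat T_B$ is the regular tangent cone. For Clarke regular $B$, formula (1) holds at all qualified points [13, Theorem 6.14]. Sekiguchi and Takahashi [16] showed that geometrical derivability can replace Clarke regularity in the corresponding formula for tangent cones. They obtained (1) under the additional condition

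$$\overline{\operatorname{conv}}\,[\nabla F(x)^{-1}T_B(F(x))]=\nabla F(x)^{-1}\,\overline{\operatorname{conv}}\,T_B(F(x)).\tag{3}$$

Other sufficient conditions were given later by Gfrerer and Outrata [11] and by Benko and Gfrerer [1]; see [10] for complementarity constraints.

Exact formulae of this type can fail at an individual point, as the remark in [16, Section 4] and the examples in [14] show. Such examples disappear when the data are perturbed. Scholtes and Stöhr [15] proved that a linear independence condition, which implies (1), is generic for complementarity constraints. Drusvyatskiy, Ioffe and Lewis [8] proved that for semialgebraic $B$ and semialgebraic $C^2$ data, almost every problem $(f+\langle p,\cdot\rangle,F+u)$ has finitely many critical points, each with a regular multiplier; see also [12]. It is therefore natural to try to improve [16] by showing that, for geometrically derivable sets, (3) holds at all qualified points after a suitable perturbation of $F$.

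We show that there is no such improvement. For each $m\ge4$ we construct a single set $B\subset R^m$ such that, for *every* $C^1$ mapping $F$ of constant rank $r$ with $3\le r\le m-1$, each qualified boundary point of $\mathcal D$ is a limit of qualified points where (1) fails (Theorem 7). The set is the epigraph of a Lipschitz function and is geometrically derivable everywhere. Its tangent cones at boundary points are half-spaces or unions of two half-spaces. For every other constant rank, almost every translate of $F$ satisfies (3) (Proposition 9), so the range of $r$ is exact. For immersions with $3\le n\le m-1$, we also find open sets of problems that have stationary points without regular multipliers, and we prove a generic density statement for such points (Theorem 10).

The closest constructions we know concern Sard's theorem. Whitney [17] found a $C^1$ function whose graph is tangent to an interval of parallel planes, and Buczolich [2] found one whose tangent planes contain an open set of planes. Here we need tangency to arbitrary $C^1$ surfaces, with no control of their size or of the continuity of their derivatives. We add oscillations on nested open sets, a device familiar from the work on Weil's gradient problem [3], [7]. To treat all mappings at once, we repeat each oscillation at arbitrarily small scales near the boundary of each set, and follow a solution curve until it meets the oscillation it requires.

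**2 Preliminaries** All spaces are Euclidean, and differentiability is meant in the sense of Fréchet. We use the terminology of [13]. For a closed set $C$ and $z\in C$,

$$T_C(z)=\limsup_{t\searrow0}\frac{C-z}{t},\qquad \widehat T_C(z)=\liminf_{t\searrow0,\ C\ni z'\to z}\frac{C-z'}{t},\qquad \widehat N_C(z)=T_C(z)^\circ .$$

The set is *geometrically derivable* at $z$ if the upper limit defining $T_C(z)$ is a limit. Our starting point is the following case of the result in [16].

**Theorem 1 ([16, Theorem 9]).** *Let $F$ be of class $C^1$ and $x\in\mathcal D$. If $B$ is closed and geometrically derivable at $F(x)$, then* (2) *and* (3) *imply* (1).

The symbol $\partial$ denotes Clarke's generalized gradient or Jacobian. We use its upper semicontinuity, its sum and chain rules and the mean value theorem [4, Chapter 2], as well as the following inverse function theorem.

**Theorem 2 ([4, Theorem 7.1.1]).** *Let $P$ be a Lipschitz mapping from a neighborhood of $x\in R^n$ into $R^n$. If all matrices in $\partial P(x)$ are invertible, then $P$ maps a neighborhood of $x$ bijectively onto a neighborhood of $P(x)$, with a Lipschitz inverse.*

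Put $Y=R^{m-1}$. We write vectors of $R^m=Y\times R$ as $z=(z_Y,z_m)$, and mappings into $R^m$ likewise. If $B=\operatorname{epi}\varphi$ with $\varphi:Y\to R$ Lipschitz, then by [4, Theorem 2.4.9]

$$\widehat T_B(y,\varphi(y))=\{z:\langle(\xi,-1),z\rangle\le0\text{ for all }\xi\in\partial\varphi(y)\}.$$

This convex cone has nonempty interior, and (2) says that the range of $\nabla F(x)$ meets the interior. Thus a point $x$ with $F(x)=(y,\varphi(y))$ is qualified if and only if there is $v_0\in R^n$ with

$$\langle(\xi,-1),\nabla F(x)v_0\rangle<0\quad\text{for all }\xi\in\partial\varphi(y).\tag{4}$$

Let $a_i=8^{-i}$ for $i\ge1$. For an open set $\Omega\ne Y$, put $\rho_\Omega=d(\cdot,Y\setminus\Omega)$ and define the *shells*

$$S_i(\Omega)=\{y:2a_i<\rho_\Omega(y)<4a_i\}.$$

Mollifying piecewise linear functions of $\rho_\Omega$, we obtain $C^\infty$ *cutoff functions* $\chi_i:Y\to[0,1]$ such that $\chi_i=1$ on $S_i(\Omega)$, $\operatorname{supp}\chi_i\subset\{a_i\le\rho_\Omega\le5a_i\}$ and $\|\nabla\chi_i\|\le2/a_i$. Their supports are disjoint and form a locally finite family in $\Omega$.

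**Lemma 3.** *Let $E\subset Y$ be nonempty and closed, $V=Y\setminus E$ and $\ell>0$.*

(i) *If $h:V\to R$ is locally Lipschitz, there is a $C^\infty$ function $\lambda:V\to(0,\infty)$ such that $\lambda|h|$, extended by zero, is $\ell$-Lipschitz and at most $\ell\,d(\cdot,E)^2$.*

(ii) *If $\psi:Y\to R$ is $\ell$-Lipschitz, there is a $2\ell$-Lipschitz function $\widetilde\psi$ on $Y$, of class $C^\infty$ on $V$, with $|\widetilde\psi-\psi|\le\ell\,d(\cdot,E)^2$.*

*Proof.* Let $\{\pi_k\}_{k\ge1}$ be a locally finite smooth partition of unity on $V$ with compact supports. Each $\pi_k|h|$ is Lipschitz with compact support in $V$. Hence (i) holds for $\lambda=\sum c_k\pi_k$ with sufficiently small $c_k>0$.

For (ii), choose mollifications $\psi_k$ of $\psi$ such that, on $\operatorname{supp}\pi_k$,

$$|\psi_k-\psi|\le\ell\,d(\cdot,E)^2,\qquad |\psi_k-\psi|\,\|\nabla\pi_k\|\le2^{-k}\ell .$$

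Put $\widetilde\psi=\sum\pi_k\psi_k$ on $V$ and $\widetilde\psi=\psi$ on $E$. This function satisfies the required estimate and is continuous. On $V$ its gradient $\sum\pi_k\nabla\psi_k+\sum(\psi_k-\psi)\nabla\pi_k$ has norm at most $2\ell$. The Lipschitz bound on a segment meeting $E$ follows by dividing the segment at its first and last points in $E$. □

**3 The set $B$ and its tangent vectors** We first construct a differentiable mapping whose derivative can be prescribed at some solution of a system of two equations. The mapping does not depend on the system.

**Definition.** Let $U\subset R^n$ and $\Omega\subset Y$ be open, and let $\Psi:U\to R^2$ and $\Phi:U\to Y$ be of class $C^1$. A point $x_0\in U$ is an *entrance* to $\Omega$ for $(\Psi,\Phi)$ if $\nabla\Psi(x_0)$ is surjective, $\Phi(x_0)\notin\Omega$, and there is a $C^1$ arc $c:[0,1]\to U$ such that

$$c(0)=x_0,\qquad\Psi\circ c=0,\qquad(\Phi\circ c)'(0)\ne0,\qquad\Phi(c(t))\in\Omega\ \text{ for }t>0 .$$

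**Proposition 4.** *Let $\Omega\ne Y$ be open and $\varepsilon>0$. There is an everywhere differentiable mapping $W=(W_1,W_2):Y\to R^2$ with the following properties.*

(i) *$W_1$ and $W_2$ are $4\varepsilon$-Lipschitz, and $|W_1|,|W_2|\le4\varepsilon\rho_\Omega^2$.*

(ii) *Let $x_0$ be an entrance to $\Omega$ for some pair $(\Psi,\Phi)$, and let $Q_1,Q_2:U\to Y$ be continuous with $\|Q_1(x_0)\|,\|Q_2(x_0)\|<\varepsilon$. Then every neighborhood of $x_0$ contains a point $x$ with $\Phi(x)\in\Omega$ and*

$$\Psi(x)+W(\Phi(x))=0,\qquad\nabla W_1(\Phi(x))=Q_1(x),\qquad\nabla W_2(\Phi(x))=Q_2(x).$$

*Proof.* Fix a $C^\infty$ function $\sigma$ of period $6$ with $|\sigma|\le2$, $|\sigma'|\le1$ and $\sigma(t)=t$ for $|t|\le1$. Let $\{q^i\}$ list the rational vectors in the open unit ball of $Y$, each infinitely often. For an open set $\Omega'\ne Y$ with cutoff functions $\chi_i$, put

$$\omega_{\Omega'}(y)=\sum_i\chi_i(y)\,a_i^2\,\sigma\big(\langle q^i,y\rangle/a_i^2\big).$$

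Then $|\omega_{\Omega'}|\le2\rho_{\Omega'}^2$. On $\Omega'$ this function is smooth, with gradient of norm at most $2$. Call the sets

$$\{y\in S_i(\Omega'):|\langle q^i,y\rangle-6ka_i^2|<a_i^2\},\qquad i\ge1,\ k\in\mathbb Z,\tag{5}$$

the *children* of $\Omega'$. They are open and disjoint, and their closures lie in $\Omega'$. On the set (5) we have $\omega_{\Omega'}(y)=\langle q^i,y\rangle-6ka_i^2$.

The only *cell* of generation $0$ is $\Omega$. The cells of generation $j+1$ are the children of the cells of generation $j$. Let $\omega_j$ be the sum of $\omega_{\Omega'}$ over the cells $\Omega'$ of generation $j$. If $y$ lies in none of these cells, then $|\omega_j(y')|\le2\|y'-y\|^2$ for all $y'$. Thus $\omega_j$ is differentiable everywhere with $\|\nabla\omega_j\|\le2$, and so it is $2$-Lipschitz. Also $|\omega_j|\le2\rho_\Omega^2$.

Let $e_j=(1,0)$ for even $j$ and $e_j=(0,1)$ for odd $j$. Put $\varepsilon_j=2^{-\lfloor j/2\rfloor}\varepsilon$ and

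$$W^j=\sum_{0\le l<j}\varepsilon_l\omega_le_l,\qquad W=\lim_{j\to\infty}W^j .$$

Then (i) holds. The convergence is locally uniform, and the Lipschitz constant of $W-W^j$ tends to zero. Therefore $W$ is differentiable everywhere and $\nabla W=\lim\nabla W^j$. Note that $W^j$ is affine on each cell of generation $j$.

We now prove (ii). Let $Q(x)$ be the matrix with rows $Q_1(x),Q_2(x)$. Fix $\delta>0$ such that the closed ball of radius $\delta$ about $x_0$ lies in $U$ and in the given neighborhood. We construct nested cells $\Omega_j$ of generation $j$ and points $x_j$ with $\|x_{j+1}-x_j\|<2^{-j-1}\delta$. Denote by $A_j$ the affine mapping equal to $W^j$ on $\Omega_j$, and put

$$\Psi_j=\Psi+A_j\circ\Phi,\qquad R_j=Q(x_j)-\nabla A_j .$$

We require that $x_j$ be an entrance to $\Omega_j$ for $(\Psi_j,\Phi)$ and that

$$\|R_j^*e_j\|<\varepsilon_j,\qquad\|R_j^*e_{j+1}\|<\varepsilon_{j+1}.\tag{6}$$

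For $j=0$ this is the hypothesis.

Suppose it holds for $j$, with entrance arc $c$. By (6), there is a rational $q$ with

$$\|q\|<1,\qquad\|R_j^*e_j-\varepsilon_jq\|<\varepsilon_{j+2},\qquad\langle q,(\Phi\circ c)'(0)\rangle\ne0 .$$

Since $\nabla\Psi_j(x_j)$ is surjective and annihilates $c'(0)$, the mapping $(\Psi_j,\langle q,\Phi\rangle)$ into $R^3$ has a surjective derivative at $x_j$. Complete it to a $C^1$ coordinate system $P=(\Psi_j,\langle q,\Phi\rangle,\Lambda)$ near $x_j$.

Consider large $i$ with $q^i=q$. Let $t_i$ be the first time at which $\rho_{\Omega_j}(\Phi(c(t)))=3a_i$; then $t_i\to0$. The derivative of $\langle q,\Phi\circ c\rangle$ is bounded away from zero near $0$. Hence there are $t_i'=t_i+O(a_i^2)$ and $k\in\mathbb Z$ with $\langle q,\Phi(c(t_i'))\rangle=6ka_i^2$. Define

$$c_i(s)=P^{-1}\big(-\varepsilon_jse_j,\ 6ka_i^2+s,\ \Lambda(c(t_i'))\big),\qquad0\le s\le a_i^2 .$$

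This arc starts at $c(t_i')$ and stays within $O(a_i^2)$ of $c(t_i)$. For large $i$ its image under $\Phi$ therefore lies in $S_i(\Omega_j)$.

Let $\Omega_{j+1}$ be the child (5) of $\Omega_j$ with these indices $i,k$, and let $x_{j+1}=c_i(a_i^2)$. Then $\Phi(c_i(s))\in\Omega_{j+1}$ for $s<a_i^2$, but not for $s=a_i^2$. Moreover,

$$\Psi_{j+1}=\Psi_j+\varepsilon_j(\langle q,\Phi\rangle-6ka_i^2)e_j .$$

This mapping vanishes on $c_i$ and is a submersion on the domain of $P$. Since $\langle q,\Phi\circ c_i\rangle'=1$, the reversed arc shows that $x_{j+1}$ is an entrance to $\Omega_{j+1}$ for $(\Psi_{j+1},\Phi)$. As $i\to\infty$ we have $x_{j+1}\to x_j$ and

$$R_{j+1}^*e_{j+1}\to R_j^*e_{j+1},\qquad R_{j+1}^*e_{j+2}\to R_j^*e_j-\varepsilon_jq .$$

A sufficiently large $i$ thus completes the induction step.

Let $x=\lim x_j$. Since $\Phi(x_j)\in\operatorname{cl}\Omega_j$, we have $\Psi(x_j)+W^j(\Phi(x_j))=0$, and so $\Psi(x)+W(\Phi(x))=0$. Also $\Phi(x)\in\operatorname{cl}\Omega_{j+1}\subset\Omega_j$ for every $j$. Hence (6) gives

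$$\nabla W(\Phi(x))=\lim\nabla A_j=\lim Q(x_j)=Q(x).\qquad\square$$

We turn to the construction of $B$, for a fixed $m\ge4$. We define increasing closed sets $E_j\subset Y$ and functions $\varphi_j$ on $Y$ of class $C^\infty$ on $V_j=Y\setminus E_j$. To begin, let

$$E_0=\emptyset,\quad\varphi_0=w_0=0,\quad h_0(y)=y_1,\quad\lambda_0=\tfrac12,\qquad E_1=M_0=\{y_1=0\},\quad\varphi_1=-\tfrac12|y_1| .$$

At stage $j\ge1$, put $\ell_j=2^{-j-3}$. We choose two functions:

- a differentiable, locally Lipschitz $h_j:V_j\to R$ whose gradient does not vanish on $M_j=\{y\in V_j:h_j(y)=0\}$;
- a differentiable, $\ell_j$-Lipschitz $w_j:Y\to R$ with $|w_j|\le\ell_jd(\cdot,E_j)^2$.

*Odd stages.* Let $w_j=0$. As $j$ runs through the odd numbers, let $h_j$ run through the functions $y_k-c$ with $1\le k\le m-1$ and $c$ rational, restricted to $V_j$.

*Even stages.* Let $S_i$ and $\chi_i$ be the shells and cutoff functions of $V_j$. Let $\{(\beta^i,\gamma^i)\}$ list the pairs of rational vectors of $R^m$, each infinitely often. For $\beta\in R^m$ put $\theta_\beta(y)=\langle\beta,(y,\varphi_j(y))\rangle$. On $V_j$ we have

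$$(\nabla\theta_\beta,0)=\beta+\beta_m(\nabla\varphi_j,-1).\tag{7}$$

Take $W$ from Proposition 4 with $\varepsilon=\ell_j/4$ and

$$\Omega=\bigcup_i\{y\in S_i:\|\nabla\theta_{\beta^i}(y)\|>1,\ \sin(\theta_{\gamma^i}(y)/a_i^2)>0\}.\tag{8}$$

By Sard's theorem there is $\alpha\in(0,\pi/2)$ such that $\sin\alpha$ is a regular value of the $C^\infty$ function $\sum\chi_i\sin(\theta_{\beta^i}/a_i^2)$ on $V_j$. Define

$$h_j=\sum_i\chi_i\sin\frac{\theta_{\beta^i}+W_1}{a_i^2}-\sin\alpha,\qquad w_j=W_2 .$$

Outside $\Omega$, both $W_1$ and $\nabla W_1$ vanish, so $\nabla h_j\ne0$ on $M_j\setminus\Omega$ by the choice of $\alpha$. On $M_j\cap\Omega\cap S_i$,

$$\nabla h_j=\pm a_i^{-2}\cos\alpha\,(\nabla\theta_{\beta^i}+\nabla W_1),\tag{9}$$

which is nonzero because $\|\nabla W_1\|\le1$. Thus the requirements hold.

At either kind of stage, let $E_{j+1}=E_j\cup M_j$, which is closed. Take $\lambda_j$ from Lemma 3(i) for $h_j$, $E_j$ and $\ell_j$. Apply Lemma 3(ii) to $\psi_j=w_j-\lambda_j|h_j|$, with the set $E_{j+1}$ and the constant $2\ell_j$, and put $\varphi_{j+1}=\varphi_j+\widetilde\psi_j$.

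The function $\widetilde\psi_j$ is $2^{-j-1}$-Lipschitz, and $|\widetilde\psi_j|\le2^{-j-1}d(\cdot,E_j)^2$. Hence the $\varphi_j$ are $1$-Lipschitz and converge to a function $\varphi$ such that

$$\varphi-\varphi_j\text{ is }2^{-j}\text{-Lipschitz},\qquad|\varphi-\varphi_j|\le2^{-j}d(\cdot,E_j)^2\qquad(j\ge1).\tag{10}$$

From now on,

$$B=\operatorname{epi}\varphi,\qquad E=\bigcup_jE_j=\bigcup_jM_j .$$

For $y\in M_j$ we call $(y,\varphi(y))$ an *edge point* and associate with it the vectors

$$\nu=(\nabla\varphi_j(y)+\nabla w_j(y),-1),\qquad b=(\lambda_j(y)\nabla h_j(y),0)\ne0 .\tag{11}$$

We call $\nu$ the *mean normal*.

**Proposition 5.** *The set $B$ is geometrically derivable at all its points. Let $z=(y,\varphi(y))$.*

(i) *If $y\notin E$, then $\varphi$ is strictly differentiable at $y$, $T_B(z)$ is a half-space and $\widehat N_B(z)=R_+(\nabla\varphi(y),-1)$.*

(ii) *If $y\in M_j$, then $\varphi(y)=\varphi_j(y)+w_j(y)$ and*

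$$T_B(z)=\{u:\langle\nu+b,u\rangle\le0\}\cup\{u:\langle\nu-b,u\rangle\le0\},\qquad\widehat N_B(z)=\{0\}.$$

*Proof.* If $y\notin E$, every $\varphi_j$ is smooth near $y$, and (10) gives strict differentiability. If $y\in M_j$, then $\varphi-\varphi_{j+1}$ and, for $j\ge1$, $\widetilde\psi_j-\psi_j$ are $O(\|v\|^2)$ at $y+v$. Hence $\varphi(y)=\varphi_j(y)+w_j(y)$ and

$$\varphi(y+v)=\varphi(y)+\langle\nu_Y,v\rangle-|\langle b_Y,v\rangle|+o(\|v\|).\tag{12}$$

In both cases the difference quotients of $\varphi$ at $y$ converge locally uniformly. So $t^{-1}(B-z)$ converges to the epigraph of the directional derivative. This gives derivability and the tangent cones. In case (ii) the polar cone is $R_+(\nu+b)\cap R_+(\nu-b)$, which is $\{0\}$ since $\nu+b$ and $\nu-b$ are linearly independent. □

**4 Regular normal vectors to inverse images of $B$** We look for points at which $\nabla F$ pulls the two half-spaces in Proposition 5(ii) back to the same half-space.

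**Definition.** A point $x$ is *defective* for a $C^1$ mapping $F$ if $F(x)$ is an edge point, $x$ is qualified, and $\nabla F(x)^*b$ is a scalar multiple of $\nabla F(x)^*\nu$.

Suppose $x$ is qualified and $F(x)=(y,\varphi(y))$ is an edge point. By (12), Clarke's directional derivative satisfies

$$\varphi^\circ(y;v)\ge\lim_{t\searrow0}\frac{\varphi(y)-\varphi(y-tv)}t=\langle\nu_Y,v\rangle+|\langle b_Y,v\rangle| .$$

Thus $\nu_Y\pm b_Y\in\partial\varphi(y)$, and (4) gives $\langle\nabla F(x)^*(\nu\pm b),v_0\rangle<0$. In particular $\nabla F(x)^*\nu\ne0$.

If $x$ is defective, it follows that both vectors $\nabla F(x)^*(\nu\pm b)$ are positive multiples of $\nabla F(x)^*\nu$. The directional derivative of $\varphi\circ F_Y-F_m$ at $x$ in a direction $v$ then has the sign of $\langle\nabla F(x)^*\nu,v\rangle$. So $T_{\mathcal D}(x)$ is the half-space with outer normal $\nabla F(x)^*\nu$, and

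$$\widehat N_{\mathcal D}(x)=R_+\nabla F(x)^*\nu\ne\{0\}=\nabla F(x)^*\widehat N_B(F(x)).\tag{13}$$

**Proposition 6.** *Let $U\subset R^n$ be open and let $F:U\to R^m$ be of class $C^1$ and of constant rank $r$, $3\le r\le m-1$. Let $\bar x$ be a qualified point with $F(\bar x)=(\bar y,\varphi(\bar y))$, let $O\subset U$ be an open neighborhood of $\bar x$, and let $\delta>0$. Then at least one of the following holds.*

(a) *$\bar y\in E$, and $O$ contains a defective point for $F$.*

(b) *There are $x_0\in O$, $\xi_0\in Y$ with $d(\xi_0,\partial\varphi(\bar y))\le\delta$, and $\eta_0>0$ such that for each open ball $O_0\subset O$ centered at $x_0$ there is $\eta>0$ with the following property. Suppose $G:O_0\to R^m$ is of class $C^1$ and of constant rank $r$, $\xi:O_0\to Y$ is continuous, and*

$$\|G-F\|<\eta,\qquad\|\nabla G-\nabla F\|<\eta,\qquad\|\xi-\xi_0\|<\eta_0\qquad\text{on }O_0 .$$

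*Then $G$ has a defective point $x\in O_0$ such that the mean normal at $G(x)$ is $(\xi(x),-1)$.*

*Proof. Step 1: choice of a stage.* Write $\varphi_\infty=\varphi$ and $\Gamma_j=\varphi_j\circ F_Y-F_m$ for $j\le\infty$. Take $v_0$ from (4) at $\bar x$, and put

$$K=\{(\xi,-1):d(\xi,\partial\varphi(\bar y))\le\delta\}.$$

After decreasing $\delta$, we find $\kappa>0$ and an open ball $N$ about $\bar x$, with closure in $O$, such that

$$\langle\nu,\nabla F(x)v_0\rangle\le-\kappa\qquad(\nu\in K,\ x\in N).\tag{14}$$

By (10) and upper semicontinuity, there is an open neighborhood $N'$ of $\bar y$ with $\partial\varphi_j(y)\times\{-1\}\subset K$ for $y\in N'$ and all large $j\le\infty$. We may assume $F_Y(N)\subset N'$. For these $j$ we have $\partial\Gamma_j(x)\subset\nabla F(x)^*K$ on $N$. So $\Gamma_j$ decreases in the direction $v_0$ at rate at least $\kappa$.

Choose a small cylinder in $N$ about $\bar x$, with axis $v_0$, such that $\Gamma_\infty$ has opposite strict signs on its two closed ends. The same holds for $\Gamma_j$ when $j$ is large. The zero set of $\Gamma_j$ in the open cylinder is then a graph

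$$Z_j=\{\bar x+u+\tau_j(u)v_0:u\in\Delta\},$$

where $\Delta$ is an open ball about $0$ in $v_0^\perp$, the $\tau_j$ are Lipschitz, and $\tau_j\to\tau_\infty$. In particular, at each point of $Z_\infty$ and for each $u\in v_0^\perp$, some vector $u+cv_0$ is tangent to $Z_\infty$.

The mapping $F_Y$ is not constant on $Z_\infty$. Otherwise $F$ would be constant there, and these tangent vectors would give $r\le1$. So $F_Y(Z_\infty)$ has points strictly on both sides of some hyperplane $\{y_k=c\}$ with $c$ rational. For large $j$, the connected set $F_Y(Z_j)$ meets this hyperplane, and the odd stages ensure that the hyperplane lies in $E_j$. Fix such a $j$ which is even. Then $F_Y(Z_j)\cap E_j\ne\emptyset$.

*Step 2: the case $F_Y(Z_j)\subset E_j$.* By (10), $\Gamma_\infty=0$ on $Z_j$. Hence $Z_j=Z_\infty$ and $\bar y\in E_j$. Let $l<j$ be the largest index for which $F_Y(Z_\infty)$ meets $M_l$, and take $x\in Z_\infty$ with $F_Y(x)\in M_l$. This point is qualified by (14).

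Since $E_l$ is closed, $F_Y$ maps all nearby points of $Z_\infty$ into $M_l$. Thus $h_l\circ F_Y$ and $\Gamma_\infty$ both vanish on $Z_\infty$ near $x$. By (11) and (12), every tangent vector to $Z_\infty$ at $x$ is orthogonal to $\nabla F(x)^*b$ and to $\nabla F(x)^*\nu$. These tangent vectors span a space of dimension at least $n-1$, and $\nabla F(x)^*\nu\ne0$. So $x$ is defective and (a) holds.

*Step 3: coordinates in the remaining case.* We use $S_i$, $\theta_\beta$, $\Omega$, $W$, $\alpha$ and $\varepsilon$ from stage $j$. The path connected set $Z_j$ meets both $F_Y^{-1}(V_j)$ and $F_Y^{-1}(E_j)$. Follow a path in $Z_j$ from the first set until it first reaches the second, at a point $x^*$. On this path we find, for all large $i$, points

$$x^i\in Z_j,\qquad x^i\to x^*,\qquad d(F_Y(x^i),E_j)=3a_i .$$

Since $r<m$, there is a nonzero $\bar\beta\in\ker\nabla F(x^*)^*$. For $\nu\in K$ we have $\bar\beta+\bar\beta_m\nu\ne0$, since otherwise $\nu\in\ker\nabla F(x^*)^*$, contrary to (14). Rescale $\bar\beta$ so that $\|\bar\beta+\bar\beta_m\nu\|>2$ on the compact set $K$.

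Since $r\ge3$, there are $v_1,v_2$ such that the vectors $u_k=\nabla F(x^*)v_k$, $k=0,1,2$, are linearly independent. We claim that there are rational $\beta,\gamma\in R^m$ such that $\|\beta-\bar\beta\|<\varepsilon/8$ and, for all $\nu\in K$,

$$\|\beta+\beta_m\nu\|>1,\qquad\det\begin{pmatrix}\langle\nu,u_0\rangle&\langle\nu,u_1\rangle&\langle\nu,u_2\rangle\\ \langle\beta,u_0\rangle&\langle\beta,u_1\rangle&\langle\beta,u_2\rangle\\ \langle\gamma,u_0\rangle&\langle\gamma,u_1\rangle&\langle\gamma,u_2\rangle\end{pmatrix}\ne0 .\tag{15}$$

Indeed, for small $t>0$ we can take $\beta$ within $O(t)$ of $\bar\beta$ so that the second row is $(0,t,0)$, and $\gamma$ so that the third row is $(0,0,1)$. The determinant is then at most $-t\kappa$. All the conditions persist for nearby rational vectors.

Let $\Lambda:R^n\to R^{n-3}$ be linear with kernel $\operatorname{span}\{v_0,v_1,v_2\}$, and put

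$$P=(\Gamma_j,\langle\beta,F\rangle,\langle\gamma,F\rangle,\Lambda).$$

By (15), every matrix in $\partial P(x^*)$ is invertible. Theorem 2 provides a Lipschitz local inverse of $P$.

Consider large $i$ with $(\beta^i,\gamma^i)=(\beta,\gamma)$. Choose $s\in a_i^2(\alpha+2\pi\mathbb Z)$ and $t\in2\pi a_i^2\mathbb Z$ within $2\pi a_i^2$ of $\langle\beta,F(x^i)\rangle$ and $\langle\gamma,F(x^i)\rangle$, respectively. Put

$$x_0=P^{-1}(0,s,t,\Lambda x^i).$$

Then $\|x_0-x^i\|=O(a_i^2)$.

For a mapping $G$ of constant rank $r$, let $\bar\beta^G(x)$ be the orthogonal projection of $\bar\beta$ onto $\ker\nabla G(x)^*$. It depends continuously on the matrix $\nabla G(x)$ among matrices of rank $r$, and $\bar\beta^F(x^*)=\bar\beta$. We fix $i$ so large that

$$x_0\in N,\qquad F_Y(x_0)\in S_i,\qquad\|\bar\beta^F(x_0)-\bar\beta\|<\varepsilon/8 .$$

Near $x_0$ the mapping $P$ is of class $C^1$, and $\nabla P(x_0)$ is invertible because $P^{-1}$ is Lipschitz. Set

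$$\xi_0=\nabla\varphi_j(F_Y(x_0)),\qquad\eta_0=\frac{\varepsilon}{4(1+\|\bar\beta\|)} .$$

Then $(\xi_0,-1)\in K$. By (7) and (15), $F_Y(x_0)$ has an open neighborhood $N''\subset S_i\cap N'$ on which $\|\nabla\theta_\beta\|>1$.

*Step 4: an entrance.* Let $O_0$, $G$ and $\xi$ be as in (b). Define $P_G$ like $P$, with $G$ in place of $F$. As $\eta\to0$, we have $P_G\to P$ in $C^1$ on a fixed small ball about $x_0$, uniformly in $G$. By the inverse function theorem, for small $\eta$ there is $x_G$ with $P_G(x_G)=P(x_0)$ and $\nabla P_G(x_G)$ invertible, and $x_G\to x_0$ uniformly in $G$. We may therefore fix $\eta$, independently of $G$ and $\xi$, so that $G_Y(x_G)\in N''$,

$$\|\bar\beta^G(x_G)-\beta\|<\varepsilon/4,\qquad\|\nabla\varphi_j(G_Y(x_G))-\xi_0\|<\eta_0,\tag{16}$$

and $\langle\nu,\nabla G(x_G)v_0\rangle<0$ for all $\nu\in K$. We work in an open neighborhood of $x_G$ in $O_0$ which $G_Y$ maps into $N''$ and on which the last inequality persists. There put

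$$\Psi=(\theta_\beta\circ G_Y-s,\ \varphi_j\circ G_Y-G_m).$$

The first component equals $\langle\beta,G\rangle-s$ plus $\beta_m$ times the second. Hence $\nabla\Psi(x_G)$ is surjective.

On the arc $c(\tau)=P_G^{-1}(0,s,t+\tau,\Lambda x^i)$, with $\tau\ge0$ small, we have $\Psi=0$ and $\theta_\gamma(G_Y(c(\tau)))=t+\tau$. Thus $(G_Y\circ c)'(0)\ne0$. By (8), $G_Y(c(\tau))$ belongs to $\Omega$ for small $\tau>0$, but not for $\tau=0$. So $x_G$ is an entrance to $\Omega$ for $(\Psi,G_Y)$.

*Step 5: the defective point.* Put $\nu(x)=(\xi(x),-1)$. Define continuous fields $Q_1,Q_2$ by

$$(\nabla\theta_\beta(G_Y(x))+Q_1(x),\,0)=\bar\beta^G(x)+\bar\beta^G_m(x)\nu(x),\qquad\nabla\varphi_j(G_Y(x))+Q_2(x)=\xi(x).$$

By (7),

$$Q_1=(\bar\beta^G_Y-\beta_Y)+(\bar\beta^G_m-\beta_m)\,\nabla\varphi_j\circ G_Y+\bar\beta^G_mQ_2 .$$

It follows from (16) that $\|Q_2(x_G)\|<2\eta_0<\varepsilon$ and $\|Q_1(x_G)\|<\varepsilon/2+2\eta_0\|\bar\beta\|<\varepsilon$.

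Proposition 4 now gives a point $x$ such that $y=G_Y(x)\in\Omega\cap S_i$ and

$$\theta_\beta(y)+W_1(y)=s,\quad\varphi_j(y)+W_2(y)=G_m(x),\quad\nabla W_1(y)=Q_1(x),\quad\nabla W_2(y)=Q_2(x).$$

The first equality gives $h_j(y)=0$. By the second and Proposition 5(ii), $G(x)$ is an edge point. By the fourth, its mean normal is $\nu(x)$. By the third and (9), $b$ is a multiple of $\bar\beta^G(x)+\bar\beta^G_m(x)\nu(x)$. Since $\nabla G(x)^*\bar\beta^G(x)=0$, the vector $\nabla G(x)^*b$ is a multiple of $\nabla G(x)^*\nu(x)$. Finally, (4) holds for $G$ at $x$ because $y\in N'$. This proves (b). □

We can now state the main result.

**Theorem 7.** *For each $m\ge4$ there is a set $B\subset R^m$ which is the epigraph of a Lipschitz function, is geometrically derivable at all its points, and has the following property. Let $F$ be any $C^1$ mapping from an open subset of any $R^n$ into $R^m$, of constant rank $r$ with $3\le r\le m-1$. Let $\bar x$ be a qualified boundary point of $\mathcal D=F^{-1}(B)$. Then every neighborhood of $\bar x$ contains a qualified boundary point $x$ such that $\widehat N_{\mathcal D}(x)$ is a half-line and $\widehat N_B(F(x))=\{0\}$. In particular, both* (1) *and* (3) *fail at $x$.*

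*Proof.* The point $F(\bar x)$ lies on the boundary of $B$. Apply Proposition 6, taking $G=F$ and $\xi\equiv\xi_0$ in case (b). In either case we obtain a defective point, where (13) holds. Condition (3) fails there by Theorem 1. □

The same set shows that the convex hull condition in the sum rule of [16, Corollary 10] cannot be secured by moving or smoothly deforming the other set.

**Corollary 8.** *Let $C\subset R^m$ be defined by finitely many $C^1$ equations and inequalities, and let $\bar z\in C$ be a boundary point of $B$. Suppose that the number of constraints active at $\bar z$ is between $1$ and $m-3$, that their gradients are linearly independent, and that the orthogonal complement $L$ of these gradients satisfies $\widehat T_B(\bar z)-L=R^m$. Then there are points $z\in B\cap C$ arbitrarily close to $\bar z$ with*

$$\widehat T_B(z)-\widehat T_C(z)=R^m,\qquad\widehat N_{B\cap C}(z)\ne\widehat N_B(z)+\widehat N_C(z).$$

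*Proof.* Let $F$ parametrize, near $\bar z$, the manifold on which the active constraints vanish. Its rank is between $3$ and $m-1$. Take a defective point $x$ with $z=F(x)$ close to $\bar z$, and let $L_z$ be the range of $\nabla F(x)$. By [13, Theorem 6.14], $L_z\subset\widehat T_C(z)$ and $\widehat N_C(z)-\widehat N_C(z)=L_z^\perp$. The first assertion follows from (2).

For some $c>0$ we have $(\nu+b)-c(\nu-b)\in L_z^\perp$. Hence there are $\zeta_1,\zeta_2\in\widehat N_C(z)$ with

$$\zeta:=\nu+b+\zeta_1=c(\nu-b)+\zeta_2 .$$

For each $u\in T_B(z)\cap T_C(z)$, one of these two expressions gives $\langle\zeta,u\rangle\le0$. Thus $\zeta\in\widehat N_{B\cap C}(z)$. But $\zeta\notin L_z^\perp$, whereas $\widehat N_B(z)+\widehat N_C(z)=\widehat N_C(z)\subset L_z^\perp$. □

Next we check that the range of ranks in Theorem 7 cannot be enlarged, whichever geometrically derivable set is used. The proof combines the nondegeneracy condition of [11] with a decomposition of the kind used by Del Nin [5] and De Masi [6] for functions and measures with unique blow-ups.

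**Proposition 9.** *Let $C\subset R^m$ be closed and geometrically derivable at all its points. Let $F$ be of class $C^1$ and of constant rank $r$, where $r\le2$ or $r=m$. Then, for almost every $u\in R^m$, condition* (3) *for the system $F(x)+u\in C$ holds at every feasible point. Consequently* (1) *holds for this system at every qualified point.*

*Proof.* For $z\in C$, let $L(z)$ be the subspace $\{v:T_C(z)+v=T_C(z)\}$. Suppose $z=F(x)+u$, and write $T=T_C(z)$ and $A=\nabla F(x)$. If $\dim L(z)\ge m-1$, then $T$ is convex and (3) holds.

Condition (3) also holds if $AR^n+L(z)=R^m$. Indeed, $A$ followed by the quotient mapping onto $R^m/L(z)$ is then surjective, and inverse images under linear surjections commute with closed convex hulls. This settles $r=m$. For $r\le2$ it remains to show that the vectors $u=z-F(x)$ with

$$\dim L(z)\le m-2,\qquad\nabla F(x)R^n+L(z)\ne R^m\tag{17}$$

form a null set.

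We claim that for each $\varepsilon>0$ the set $C$ is a countable union of sets on which

$$d(z'-z,L(z))\le\varepsilon\|z'-z\|.\tag{18}$$

Put $\delta_z=d(\cdot,T_C(z))$. By compactness there is an integer $k=k(z)$ such that each unit vector $v$ with $d(v,L(z))\ge\varepsilon$ satisfies $|\delta_z(v+w)-\delta_z(w)|>3/k$ for some $\|w\|\le k$. By derivability there is a rational $\tau=\tau(z)>0$ with

$$|t^{-1}d(z+tw,C)-\delta_z(w)|\le1/k\qquad(0<t\le\tau,\ \|w\|\le k+1).$$

Divide $C$ into countably many sets on which $k$ and $\tau$ are constant, whose diameter is at most $\tau$, and on which the functions $\delta_z$ differ by at most $1/k$ for $\|w\|\le k$. Suppose $z$ and $z'=z+tv$, with $\|v\|=1$ and $t>0$, lie in one such set. Comparing the two estimates for $d(z'+tw,C)$ gives $|\delta_z(v+w)-\delta_z(w)|\le3/k$ for all $\|w\|\le k$. This proves (18).

Take $\varepsilon=1/4$. Subdivide the points with $\dim L(z)\le m-2$ into countably many pieces so that, on each piece, (18) holds and the orthogonal projection onto a fixed two-dimensional subspace has norm at most $1/4$ on every $L(z)$. Each piece is then part of a Lipschitz graph over the orthogonal complement. So it has the form $g(\Sigma)$, with $\Sigma\subset R^{m-2}$ and $g:R^{m-2}\to R^m$ Lipschitz.

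For $\varepsilon=1,\frac12,\frac13,\dots$, divide $\Sigma$ according to (18). Almost every point of each part is a point of outer density one of that part and a point of differentiability of $g$. At such a point $s$, (18) gives $d(\nabla g(s)w,L(g(s)))\le\varepsilon\|\nabla g(s)w\|$ for all $w$. Hence the range of $\nabla g(s)$ lies in $L(g(s))$ for almost every $s\in\Sigma$.

By the rank theorem, countably many open sets cover the domain of $F$, on each of which $F(x)=h(t(x))$. Here $h$ is a $C^1$ mapping of two variables, and $\nabla h(t(x))$ has the same range as $\nabla F(x)$. Apart from a null set, the points $(s,t)\in R^m$ arising from (17) are zeros of the Jacobian determinant of $(s,t)\mapsto g(s)-h(t)$. By the area formula [9, 3.2.3], the image of all these points is null. The last assertion follows from Theorem 1. □

**5 Optimality conditions** We return to the set $B$ of Theorem 7. Let $3\le n\le m-1$ and let $U\subset R^n$ be open. By a *problem* $(f,F)$ we mean

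$$\text{minimize }f(x)\text{ subject to }F(x)\in B,$$

where $f:U\to R$ is of class $C^1$ and $F:U\to R^m$ is a $C^1$ immersion. A *proper stationary point* is a qualified point $x$ with $0\ne-\nabla f(x)\in\widehat N_{\mathcal D}(x)$. A *regular multiplier* at $x$ is a vector $\zeta\in\widehat N_B(F(x))$ with $-\nabla f(x)=\nabla F(x)^*\zeta$.

By (13) and [13, Theorem 6.11], each defective point is the unique global minimum over $\mathcal D$ of some $C^1$ objective that has no regular multiplier there. That objective is chosen to fit the point. For stationary points no such special choice is needed.

**Theorem 10.** *Let $3\le n\le m-1$ and let $(f,F)$ be a problem.*

(i) *Let $\bar x$ be a proper stationary point with a regular multiplier, and let $O\subset U$ be an open neighborhood of $\bar x$. There are arbitrarily small $p\in R^n$ for which some $\eta>0$ has the following property. Every problem $(g,G)$ with*

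$$\|\nabla g-\nabla f-p\|<\eta,\qquad\|G-F\|<\eta,\qquad\|\nabla G-\nabla F\|<\eta\qquad\text{on }O$$

*has a proper stationary point in $O$ without a regular multiplier.*

(ii) *For all $(p,u)$ in a residual subset of $R^n\times R^m$, the proper stationary points of $(f+\langle p,\cdot\rangle,F+u)$ without a regular multiplier are dense among all its proper stationary points. For $1\le k\le\infty$, the same holds for a residual set of problems of class $C^k$, in the topology of $C^k$ convergence on compact sets.*

*Proof.* (i) The multiplier is nonzero. By Proposition 5, $F(\bar x)=(\bar y,\varphi(\bar y))$ with $\bar y\notin E$, and the multiplier is $\mu(\nabla\varphi(\bar y),-1)$ with $\mu>0$. Moreover $\partial\varphi(\bar y)=\{\nabla\varphi(\bar y)\}$. So alternative (b) of Proposition 6 holds for every neighborhood of $\bar x$ and every $\delta$. Put

$$\nu_0=(\xi_0,-1),\qquad p=-\mu\nabla F(x_0)^*\nu_0-\nabla f(x_0).$$

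Since $(x_0,\xi_0)$ can be taken arbitrarily close to $(\bar x,\nabla\varphi(\bar y))$, the vector $p$ can be made arbitrarily small.

For an injective linear mapping $A:R^n\to R^m$ and $a\in R^n$, let $\zeta(A,a)$ be the point of $\{\zeta:A^*\zeta=-a\}$ nearest to $\mu\nu_0$. It is continuous in $(A,a)$ and equals $\mu\nu_0$ at $(\nabla F(x_0),\nabla f(x_0)+p)$. Hence, for a small ball $O_0$ about $x_0$ and small $\eta$, every problem $(g,G)$ as in the statement satisfies

$$\zeta(\nabla G(x),\nabla g(x))=\mu(x)(\xi(x),-1)\qquad(x\in O_0),$$

with $\mu(x)>0$, $\xi$ continuous and $\|\xi-\xi_0\|<\eta_0$. Decrease $\eta$ so that Proposition 6(b) applies. We obtain a defective point $x$ for $G$ whose mean normal $\nu$ satisfies $-\nabla g(x)=\mu(x)\nabla G(x)^*\nu$. By (13), it is a proper stationary point without a regular multiplier.

(ii) Consider either of the two spaces of problems. Both are Baire spaces, since the immersions form a $G_\delta$ set in $C^k(U,R^m)$. Let $O$ run through the open balls with rational center and radius whose closures lie in $U$. Let $\mathcal G_O$ be the interior of the set of problems having a proper stationary point in $O$ without a regular multiplier. The boundaries of the open sets $\mathcal G_O$ are nowhere dense, so the problems outside all of them form a residual set.

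Take such a problem, a proper stationary point $\bar x$ and a ball $O\ni\bar x$. If $\bar x$ has a regular multiplier, then by (i) the problem lies in the closure of $\mathcal G_O$, and hence in $\mathcal G_O$. In either case $O$ contains a proper stationary point without a regular multiplier. □

**Remark.** Theorem 10 does not assert that these stationary points are local minima. Theorem 7 and Proposition 9 make no assertion about mappings whose rank varies.

We close with an example in the smallest dimensions. Let $m=4$. By (12) and Rademacher's theorem, $E$ is a null set, so we can choose $\bar y\notin E$. On $R^3$ put

$$F(x)=(\bar y,\varphi(\bar y))+(x_1,x_2,0,x_3),\qquad f(x)=-\langle(\nabla\varphi(\bar y),-1),F(x)\rangle .$$

Every $C^1$ mapping $G$ with $\|\nabla G-\nabla F\|\le1/2$ on $R^3$ is an immersion. Since $\varphi$ is $1$-Lipschitz, $G$ satisfies (4) uniformly with $v_0=(0,0,1)$. Hence $G^{-1}(B)$ has nonempty boundary and all its points are qualified. By Theorem 7, formula (1) fails on a dense subset of this boundary for every such $G$.

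The origin is a proper stationary point of $(f,F)$ with a regular multiplier. By Theorem 10(i), after an arbitrarily small linear change of $f$, this problem with affine data has a proper stationary point without a regular multiplier, and so does every problem sufficiently close to it in $C^1$.
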